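# How many players must coordinate? The equilibrium sets of monotone aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the feasible set of the optimal Nash equilibrium problem for a monotone aggregative game with $N$ players and strategies in $\mathbb R^m$. We ask how many players must act together to pass from one equilibrium to another, and show that a minimal such coalition either has at most $m+1$ members or contains everyone. The reason is an interchangeability property that needs only a continuous and monotone pseudo-gradient. For $N\ge m+2$, we prove that the equilibrium set is cut out by private convex constraints, one convex constraint on the aggregate, and unanimous agreement on at most $m$ affine statistics. The threshold $m+2$ is exact for every $m$. For $m=1$ and $N\ge3$, we determine all sets that occur. As an application, random coalitions of $m+1$ players, each consulting one outsider, converge linearly to the best equilibrium reachable without unanimity, and every iterate is an exact equilibrium.

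## I. Introduction

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be a set of players with strategies $x_i\in\mathbb R^m$ and aggregate $\bar x=\frac1N\sum_{i=1}^N x_i$. Given the strategies of the others, player $i$ solves
$$\min_{x_i\in\mathbb R^m} f_i\Big(x_i,\tfrac1Nx_i+\tfrac1N\sum_{j\ne i}x_j\Big).\tag{$P_a$}$$
Write $X^*$ for the set of Nash equilibria (NE). Ma, Lei, Yi and Chen [1] consider monotone games of this form in which the players also cooperate to solve
$$\min_{\mathbf x\in X^*}\ g(\mathbf x)=\sum_{i=1}^N g_i(x_i,\bar x).\tag{$P_b$}$$
The goal of this work is to find which feasible sets can occur in $(P_b)$, and hence how many players must change their strategies at once to replace an equilibrium by a better one.

The algorithm of [1] adds a vanishing incentive to the update of every player. Other selection methods use Tikhonov regularization [2], [3], [4] or fixed-point selection [5]. They treat $X^*$ as a general closed convex set, and their iterates are in general equilibria only in the limit. For general monotone games nothing more can be said about $X^*$, because every nonempty closed convex set $X$ is the NE set of the game with common cost $\operatorname{dist}^2(\mathbf x,X)$.

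The classical property that removes the need for coordination is Nash's *interchangeability* [6], under which strategies taken from different equilibria again form an equilibrium. It holds in two-player zero-sum games. It does not follow from convexity of the NE set [7], and it fails in zero-sum polymatrix games [8], which are monotone.

In an aggregative game, equilibria with the *same* aggregate can be recombined as long as that aggregate is kept. This elementary fact underlies the backward-reaction approach to existence and uniqueness [9], [10]. Stricter monotonicity makes the aggregate unique [11]. The closest description of nonunique equilibria that we know is due to von Mouche [12]. He identifies classes of scalar Cournot games whose NE set is a polytope with constant aggregate, or a segment on which the aggregate is injective. We know of no earlier description that holds under monotonicity alone.

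We show that monotonicity and aggregation together are very restrictive.

- Equilibria that share the strategy of one player are interchangeable, provided that the resulting aggregate is also taken from one of them. Minimal coalitions therefore have at most $m+1$ or exactly $N$ members (Theorem 1).
- For $N\ge m+2$, the set $X^*$ has the normal form stated in the abstract (Theorem 2). For each $2\le N\le m+1$ this can fail (Proposition 3).
- For $m=1$ and $N\ge 3$, we list all NE sets (Theorem 3).
- Small coalitions can solve $(P_b)$ at a linear rate without leaving $X^*$, unless this is impossible for every process that avoids unanimous moves (Theorem 4).

The sparse decomposition and the descent estimate used in the last result are known from linearly constrained coordinate descent [13], [14], [15]. The contribution here is the structure of $X^*$ that makes them applicable.

Section II states the assumptions. Section III proves the structure theorems and analyzes the algorithm. Section IV shows by examples that the results are sharp, and Section V concludes.

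*Notations.* For every profile $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{mN}$, define the extra block
$$x_0=-\sum_{i=1}^N x_i=-N\bar x .$$
Let $\mathcal N_0=\{0\}\cup\mathcal N$ and $\pi_i\mathbf x=x_i$ for $i\in\mathcal N_0$. For $Y\subseteq\mathbb R^{mN}$, put
$$\operatorname{mix}(Y)=\{\mathbf z:\ z_i\in\pi_iY\text{ for all }i\in\mathcal N_0\}.$$
Thus each strategy of $\mathbf z$, and its aggregate, may come from a different member of $Y$. For $h\in\mathbb R^m$ and distinct $k,j\in\mathcal N$, the *transfer* $\mathbf h_{kj}$ has block $k$ equal to $h$, block $j$ equal to $-h$, and all other blocks zero. The *direction space* of a convex set $Y$ is the span of $Y-Y$, and $\operatorname{ri}Y$ is its relative interior. The segment from $u$ to $v$ is $[u,v]$.

## II. Standing Assumptions

Let $F_i(\mathbf x)$ be the gradient of the objective in $(P_a)$ with respect to $x_i$, and let $F=(F_1,\dots,F_N)$.

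**Assumption 1.** (a) The map $F$ is defined and continuous on $\mathbb R^{mN}$, and $\langle F(\mathbf x)-F(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge0$ for all $\mathbf x,\mathbf x'$. (b) $X^*\neq\emptyset$.

No potential, error bound or Lipschitz condition is required. Monotonicity makes each objective convex in the player's own strategy. Hence $X^*=F^{-1}(0)$, and this set is closed and convex [16]. Since the game is aggregative, there are continuous maps $\phi_i$ with
$$F_i(\mathbf x)=\phi_i(x_i,x_0),\qquad i\in\mathcal N.\tag{1}$$
In particular, adding a transfer $\mathbf h_{kj}$ to $\mathbf x$ changes only $F_k$ and $F_j$.

The next assumption is used only in Theorem 4.

**Assumption 2.** The function $g$ is $\mu_g$-strongly convex and $\nabla g$ is $L_g$-Lipschitz continuous.

Under both assumptions, $(P_b)$ has a unique solution $\mathbf x^*$.

We also use the following facts about a nonempty convex set $Y$ [17, Theorems 6.1, 6.3, 6.6]. If $\mathbf z\in\operatorname{cl}Y$ and $\mathbf x\in\operatorname{ri}Y$, then $(1-t)\mathbf z+t\mathbf x\in\operatorname{ri}Y$ for $0<t\le1$. For linear $\pi$, we have $\operatorname{ri}(\operatorname{cl}\pi Y)=\pi(\operatorname{ri}Y)$.

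## III. Main Results and Coalition Algorithm

We begin with a form of Rockafellar's conformal decomposition [13].

**Lemma 1.** Every $\mathbf d\in\mathbb R^{mN}$ is a sum of at most $N$ pieces $\mathbf d^\ell$, each with at most $m+1$ nonzero blocks, such that any sum $\mathbf d'$ of some of the pieces satisfies $d_i'\in[0,d_i]$ for all $i\in\mathcal N_0$. In particular, if $Y$ is convex and $\mathbf x,\mathbf x+\mathbf d\in\operatorname{mix}(Y)$, then $\mathbf x+\mathbf d'\in\operatorname{mix}(Y)$.

*Proof.* Assume $\mathbf d\ne0$ and let $S=\{i\in\mathcal N_0:d_i\ne0\}$. The pointed cone $\{\theta\in\mathbb R_+^S:\sum_{i\in S}\theta_id_i=0\}$ contains the all-ones vector and has dimension at most $N$. By Carathéodory's theorem, the all-ones vector is a sum of at most $N$ vectors $\theta^\ell$ on extreme rays. The $d_i$ indexed by the support of an extreme ray satisfy only one linear relation up to scale, so that support has at most $m+1$ elements. Take $d_i^\ell=\theta_i^\ell d_i$ for $i\in S$, and $d_i^\ell=0$ otherwise. $\blacksquare$

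The next lemma concerns players who do not move.

**Lemma 2.** Let Assumption 1(a) hold, and suppose $\langle F(\mathbf z)-F(\mathbf x),\mathbf z-\mathbf x\rangle=0$. If $z_k=x_k$ and $z_j=x_j$ for two players $k,j$, then
$$F_k(\mathbf z)-F_j(\mathbf z)=F_k(\mathbf x)-F_j(\mathbf x).$$

*Proof.* Let $\mathbf x^t=\mathbf x+t\mathbf h_{kj}$ with $t>0$. By (1) and the hypothesis, the players other than $k,j$ contribute a total of zero to $\langle F(\mathbf x^t)-F(\mathbf z),\mathbf x^t-\mathbf z\rangle$. Monotonicity therefore gives
$$\langle F_k(\mathbf x^t)-F_j(\mathbf x^t)-F_k(\mathbf z)+F_j(\mathbf z),h\rangle\ge0 .$$
Let $t\downarrow0$ and note that $h$ is arbitrary. $\blacksquare$

The following proposition is the core of the paper. A player who does not move drops out of the monotonicity inequality, yet its strategy can be chosen to give the aggregate any value. This lets us isolate a single player in that inequality.

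**Proposition 1.** Let Assumption 1 hold, and let $Y\subseteq X^*$ be a nonempty convex set with direction space $K$. Suppose that either

(a) $\pi_jK=\{0\}$ for some $j\in\mathcal N$; or

(b) $N\ge m+2$, and $K$ is spanned by vectors $\mathbf d$ each of which has $d_j=0$ for some $j\in\mathcal N$.

Then $\operatorname{mix}(Y)\subseteq X^*$.

*Proof.* If $\mathbf z\in\operatorname{mix}(Y)$ and $\mathbf x\in\operatorname{ri}Y$, then $(1-t)\mathbf z+t\mathbf x\in\operatorname{mix}(\operatorname{ri}Y)$ for $0<t\le1$. As $X^*$ is closed, we may assume $Y=\operatorname{ri}Y$. Put $U_i=\pi_iK$ for $i\in\mathcal N_0$. For $i\in\mathcal N$, let $\psi_i$ be the orthogonal projection of $\phi_i$ onto $U_i$.

First we show that, for every $\mathbf x\in Y$ and $k\in\mathcal N$,
$$\psi_k(y_k+h,y_0)=o(\|h\|)\quad\text{as }(\mathbf y,h)\to(\mathbf x,0),\ \mathbf y\in Y,\ h\in\mathbb R^m.\tag{2}$$
Take $\mathbf d\in K$ with $d_j=0$ for some player $j\ne k$. Choose $\rho>0$ such that $\mathbf y\pm\rho\mathbf d\in Y$ for all $\mathbf y\in Y$ near $\mathbf x$. At $\mathbf y'=\mathbf y+\mathbf h_{kj}$, only $F_k$ and $F_j$ can be nonzero. Monotonicity between $\mathbf y'$ and the equilibria $\mathbf y\pm\rho\mathbf d$ gives
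$$\rho\,|\langle F_k(\mathbf y'),d_k\rangle|\le\langle F_k(\mathbf y')-F_j(\mathbf y'),h\rangle=o(\|h\|),$$
because $F(\mathbf y')\to F(\mathbf x)=0$. In both cases (a) and (b), finitely many such blocks $d_k$ span $U_k$. This proves (2).

Next we show that
$$\psi_i(z_i,z_0)=0\quad\text{for all }\mathbf z\in\operatorname{mix}(Y),\ i\in\mathcal N.\tag{3}$$
Assume $U_i\neq\{0\}$ and let $v\in U_i$ be small. Since $\pi_iY$ is relatively open, there is $\mathbf z'\in Y$ with $z_i'=z_i+v$. We claim that there are a player $j\ne i$ and a profile $\mathbf w$ with
$$w_i=v,\qquad w_0=z_0'-z_0,\qquad w_j=0,\qquad w_k\in U_k\ \ (k\in\mathcal N_0).$$
In case (a), take $\mathbf w=\mathbf z'-\mathbf z$. In case (b), there are at least $m+1$ subspaces $U_k\subseteq\mathbb R^m$ with $k\in\mathcal N\setminus\{i\}$. One of them, say $U_j$, thus lies in the sum of the others. We obtain $\mathbf w$ from $\mathbf z'-\mathbf z$ by distributing block $j$ among those other players.

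Consider the continuous function
$$\chi(t)=\langle\phi_i(z_i+tv,\,z_0+tw_0),v\rangle,\qquad t\in[0,1].$$
Fix $t<1$. Choose $\mathbf x\in Y$ with $x_0=z_0+tw_0$, and $\mathbf d\in K$ with $d_0=w_0$. Define $\mathbf u$ by $u_i=z_i+tv$ and $u_k=x_k$ for the players $k\ne i,j$, with $u_j$ chosen so that $u_0=x_0$. As $w_j=0$, monotonicity between $\mathbf u$ and $\mathbf u+\epsilon\mathbf w$, for small $\epsilon>0$, reads
$$\chi(t+\epsilon)-\chi(t)+\sum_{k\in\mathcal N\setminus\{i,j\}}\langle\psi_k(x_k+\epsilon w_k,\,x_0+\epsilon d_0),w_k\rangle\ge0 .$$
Each summand is $o(\epsilon)$, by (2) with $\mathbf y=\mathbf x+\epsilon\mathbf d$ and $h=\epsilon(w_k-d_k)$. The lower right Dini derivative of $\chi$ is therefore nonnegative on $[0,1)$, so $\chi$ is nondecreasing. Hence
$$\langle\phi_i(z_i,z_0),v\rangle=\chi(0)\le\chi(1)=\langle F_i(\mathbf z'),v\rangle=0 .$$
This holds for all small $v\in U_i$, which proves (3).

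Thirdly we show that
$$F_1(\mathbf z)=\dots=F_N(\mathbf z)\quad\text{for all }\mathbf z\in\operatorname{mix}(Y).\tag{4}$$
Take $\mathbf x\in Y$ and $\mathbf x'=\mathbf x+\mathbf h_{kj}$ for any two players $k,j$. Since $x_i-z_i\in U_i$ for all $i$, (2) and (3) give $\langle F(\mathbf x')-F(\mathbf z),\mathbf x-\mathbf z\rangle=o(\|h\|)$. By continuity, $\langle F(\mathbf x'),\mathbf h_{kj}\rangle=o(\|h\|)$. Thus
$$0\le\langle F(\mathbf x')-F(\mathbf z),\mathbf x'-\mathbf z\rangle=\langle F_j(\mathbf z)-F_k(\mathbf z),h\rangle+o(\|h\|),$$
and (4) follows.

Finally we show that the common value in (4) is zero. Choose $\mathbf x\in Y$ with $x_0=z_0$. In case (a) we have $z_j=x_j$, so $F_j(\mathbf z)=F_j(\mathbf x)=0$. In case (b), add the pieces of $\mathbf z-\mathbf x$ from Lemma 1 to $\mathbf x$ one at a time. The intermediate profiles lie in $\operatorname{mix}(Y)$ and have the same aggregate. Each step leaves some player unmoved, because $m+1<N$. By (1), the common value is unchanged at each step, so $F(\mathbf z)=F(\mathbf x)=0$. $\blacksquare$

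We say that a coalition $T\subseteq\mathcal N$ *can move* at $\mathbf x\in X^*$ if some other equilibrium agrees with $\mathbf x$ on all players outside $T$.

**Theorem 1.** (Interchangeability) Let Assumption 1 hold.

(1) For $j\in\mathcal N$ and $c\in\mathbb R^m$, the set $Y=\{\mathbf x\in X^*:x_j=c\}$ satisfies $\operatorname{mix}(Y)=Y$.

(2) An inclusion-minimal coalition that can move at an equilibrium has either at most $m+1$ members or all $N$.

*Proof.* Part (1) follows from Proposition 1(a). For (2), suppose that $T\ne\mathcal N$ moves from $\mathbf x$ to $\mathbf x+\mathbf d$. Both profiles lie in a set $Y$ as in (1). For any nonzero piece $\mathbf d^\ell$ from Lemma 1, $\mathbf x+\mathbf d^\ell$ is then an equilibrium. It is reached by at most $m+1$ members of $T$. $\blacksquare$

We now describe the whole NE set.

**Theorem 2.** (Normal form) Let Assumption 1 hold and $N\ge m+2$. Put $C_i=\operatorname{cl}(\pi_iX^*)$. There are an integer $0\le r\le m$ and affine maps $\lambda_i:\mathbb R^m\to\mathbb R^r$, $i\in\mathcal N_0$, such that
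$$X^*=\{\mathbf x:\ x_i\in C_i\ (i\in\mathcal N_0),\ \ \lambda_0(x_0)=\lambda_1(x_1)=\dots=\lambda_N(x_N)\}.\tag{5}$$
Call the common value $\lambda(\mathbf x)$ the *convention* of $\mathbf x\in X^*$. Then:

(1) Two equilibria with the same convention are joined inside $X^*$ by at most $N$ moves, each involving at most $m+1$ players.

(2) Two equilibria with different conventions differ in the strategy of every player.

(3) If some player has a unique equilibrium strategy, or the equilibrium aggregate is unique, then $r=0$ and $X^*=\operatorname{mix}(X^*)$.

*Proof.* Let $V$ be the direction space of $X^*$, and let
$$K=\operatorname{span}\{\mathbf d\in V:\ d_j=0\text{ for some }j\in\mathcal N\}.$$
We first check that $K$ also contains every $\mathbf d\in V$ with $d_0=0$. After scaling $\mathbf d$, there is $\mathbf x$ with $[\mathbf x,\mathbf x+\mathbf d]\subseteq X^*$. For a piece $\mathbf d^\ell$ from Lemma 1, write $d_i^\ell=\theta_id_i$ with $\theta_i\in[0,1]$. Since $d_0^\ell=0$, (1) gives $F_i(\mathbf x+\mathbf d^\ell)=F_i(\mathbf x+\theta_i\mathbf d)=0$. So $\mathbf d^\ell\in V$, and $\mathbf d^\ell\in K$ because $m+1<N$. Hence $\mathbf d\in K$.

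Put $r=\dim V-\dim K$. Let $\lambda$ be an affine map from the affine hull of $X^*$ onto $\mathbb R^r$ whose linear part has kernel $K$. For each $i\in\mathcal N_0$ we have $V\cap\ker\pi_i\subseteq K$. Thus $\lambda=\lambda_i\circ\pi_i$ for some affine $\lambda_i$, and $r\le\dim C_i\le m$. This gives the inclusion "$\subseteq$" in (5).

Conversely, let $\mathbf z$ belong to the right side of (5). Take $\mathbf x^\circ\in\operatorname{ri}X^*$ and put $\mathbf z^t=(1-t)\mathbf z+t\mathbf x^\circ$ for $0<t\le1$. Then $z_i^t\in\operatorname{ri}C_i=\pi_i(\operatorname{ri}X^*)$ for all $i\in\mathcal N_0$, and the $\lambda_i(z_i^t)$ have a common value $c$. It follows that $\mathbf z^t\in\operatorname{mix}(Y)$, where
$$Y=\{\mathbf x\in\operatorname{ri}X^*:\lambda(\mathbf x)=c\}.$$
The set $Y$ is nonempty and convex, with direction space $K$. Proposition 1(b) gives $\mathbf z^t\in X^*$, and letting $t\downarrow0$ proves (5).

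By (5), the equilibria with convention $c$ form the convex set $\{\mathbf x:x_i\in C_i\cap\lambda_i^{-1}(c),\ i\in\mathcal N_0\}$, which equals its own mix. Lemma 1 now gives (1). Part (2) holds because $\lambda(\mathbf x)=\lambda_i(x_i)$ for every $i$. Part (3) follows from $r\le\dim C_i$ and (5). $\blacksquare$

The obstruction in (2) is robust. Let $L$ be a Lipschitz constant of all the $\lambda_i$. Suppose that equilibria $\mathbf x,\mathbf x'$ are joined by $n$ non-unanimous moves through profiles within distance $\epsilon$ of $X^*$. Each move changes the convention of the nearest equilibrium by at most $2L\epsilon$, as one sees from the block of an unmoved player. Hence $2L\epsilon n\ge\|\lambda(\mathbf x)-\lambda(\mathbf x')\|$.

To construct games, we use the following observation. If
$$\Phi(\mathbf x)=\sum_{i\in\mathcal N_0}\kappa_i(x_i)\tag{6}$$
is convex and the $\kappa_i$ are $C^1$, then the costs $f_i=\kappa_i(x_i)+\kappa_0(x_0)$ give $F=\nabla\Phi$ and $X^*=\arg\min\Phi$. The choice $\kappa_i=\operatorname{dist}^2(\cdot,C_i)$ shows that every nonempty set (5) with $r=0$ occurs. For scalar strategies we can also determine which conventions occur.

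**Theorem 3.** (Scalar strategies) Let $m=1$ and $N\ge3$. A nonempty set is the NE set of a game satisfying Assumption 1 if and only if it has one of the following forms:

(i) $\{\mathbf x:x_i\in C_i,\ i\in\mathcal N_0\}$, where the $C_i$ are closed intervals;

(ii) $\{\mathbf x^\circ+t\mathbf d:t\in I\}$, where $I$ is a closed interval, one of $d_0,\dots,d_N$ is negative, and the other $N$ are positive.

The intervals may be unbounded. In (ii), either all players move in the same direction, or one moves against all the others and outweighs them.

*Proof.* Type (i) was realized above. For type (ii), let $d_k<0$ and $\boldsymbol\xi=\mathbf x-\mathbf x^\circ$. With sums over $\mathcal N_0\setminus\{k\}$, the Cauchy–Schwarz inequality gives
$$\xi_k^2=\Big(\sum\xi_i\Big)^2\le|d_k|\sum\xi_i^2/d_i,$$
with equality exactly when $\boldsymbol\xi\in\mathbb R\mathbf d$. So $\sum_{i\in\mathcal N_0}\xi_i^2/d_i+\operatorname{dist}^2(\xi_1/d_1,I)$ is a convex function of the form (6) with the required minimizers.

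For necessity, apply Theorem 2. If $r=0$, we have (i). If $r=1$, each $\lambda_i$ is invertible. Then $X^*$ is a nondegenerate closed interval in a line whose direction $\mathbf d$ has $d_i\ne0$ for all $i\in\mathcal N_0$. It remains to find the signs.

Fix $\mathbf x$ and $\rho>0$ with $\mathbf x\pm\rho\mathbf d\in X^*$, and let $\beta_i(h)=d_i\phi_i(x_i+h,x_0)$. For $\mathbf h\in\mathbb R^N$ with zero sum, monotonicity between $\mathbf x+\mathbf h$ and $\mathbf x\pm\rho\mathbf d$ gives
$$\rho\,\Big|\sum_{i=1}^N\beta_i(h_i)\Big|\le\sum_{i=1}^N\frac{h_i\beta_i(h_i)}{d_i}.\tag{7}$$

Apply (7) to a transfer $\mathbf h_{kj}$ with small $h\ne0$. The numbers $\beta_k(h)$ and $\beta_j(-h)$ cannot both vanish, since $\mathbf x+\mathbf h_{kj}\notin X^*$. By (7), both are then nonzero and their ratio tends to $-1$ as $h\to0$. As $N\ge3$, chaining these ratios gives $\beta_k(\pm h)/\beta_1(h)\to\pm1$ for every $k$.

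Now apply (7) to $\mathbf h=(nh,h,-(n+1)h,0,\dots,0)$. By induction on $n$,
$$\beta_k(nh)/\beta_1(h)\to n\qquad(h\to0,\ k\in\mathcal N,\ n\in\mathbb Z).$$
By continuity, $\beta_1(h)$ has a constant sign for small $h>0$. Replacing $\mathbf d$ by $-\mathbf d$ if necessary, we take this sign positive. For a zero-sum integer vector $\mathbf n$, put $\mathbf h=h\mathbf n$ in (7), divide by $h\beta_1(h)$, and let $h\downarrow0$. This yields
$$\sum_{i=1}^Nn_i^2/d_i\ge0,$$
which extends to all real zero-sum vectors by scaling and continuity.

Hence at most one of $d_1,\dots,d_N$ is negative. If none is, then $d_0<0$. Otherwise, say $d_1<0$, and let $p=\sum_{i\ge2}d_i>0$. The vector $\mathbf n=(-p,d_2,\dots,d_N)$ gives $p^2/d_1+p\ge0$. So $d_0=-(d_1+p)\ge0$, and therefore $d_0>0$. $\blacksquare$

Interchangeability survives private and shared constraints. Let $\Omega_i\subseteq\mathbb R^m$, $i\in\mathcal N_0$, be closed convex sets with normal cones $N_{\Omega_i}$. Call $\mathbf x$ a *variational equilibrium* if $x_i\in\Omega_i$ for all $i\in\mathcal N_0$ and some $p\in N_{\Omega_0}(x_0)$ satisfies $p-F_i(\mathbf x)\in N_{\Omega_i}(x_i)$ for all $i\in\mathcal N$. For $\Omega_0=\mathbb R^m$, these are the Nash equilibria with strategy sets $\Omega_i$. The following result is proved in the Appendix.

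**Proposition 2.** Let Assumption 1(a) hold, let $j\in\mathcal N$, and let $c\in\operatorname{int}\Omega_j$. The set $Y$ of variational equilibria with $x_j=c$ satisfies $\operatorname{mix}(Y)=Y$.

We return to $(P_b)$, with $N\ge m+2$. For $\mathbf x\in X^*$, a coalition $T$ and a *witness* $j\in\mathcal N\setminus T$, define
$$X_{T,j}(\mathbf x)=\{\mathbf z:\ z_i=x_i\ (i\in\mathcal N\setminus T),\ \ F_i(\mathbf z)=0\ (i\in T\cup\{j\})\}.$$

**Algorithm 1** (Selection by small coalitions)

*Initialization:* Take $\mathbf x^0\in X^*$ and an integer $q$ with $m+1\le q\le N-1$.

*Iteration:* For $k\ge0$, draw a coalition $T_k$ of size $q$ uniformly and independently, pick any witness $j_k\notin T_k$, and set
$$\mathbf x^{k+1}=\operatorname*{arg\,min}_{\mathbf z\in X_{T_k,j_k}(\mathbf x^k)}\Big\{\langle\nabla g(\mathbf x^k),\mathbf z-\mathbf x^k\rangle+\tfrac{L_g}2\|\mathbf z-\mathbf x^k\|^2\Big\}.$$

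A step has $mq$ unknowns and involves the game costs of only $q+1$ players. The others enter through $\bar x^k$ and, for differentiable $g_i$, the average $\frac1N\sum_i\nabla_2g_i(x_i^k,\bar x^k)$. These are the two quantities tracked in [1]. We assume that they are known and that the step is solved exactly. The rate below thus counts coalition meetings, and is not a bound on gradient evaluations or messages.

**Theorem 4.** Let Assumptions 1 and 2 hold and $N\ge m+2$. Let $\hat{\mathbf x}$ minimize $g$ over the equilibria with the convention of $\mathbf x^0$, and put $\sigma=\binom q{m+1}\big/\binom N{m+1}$. Then:

(1) Algorithm 1 is well defined, and every $\mathbf x^k$ is an NE.

(2) $\mathbb E[g(\mathbf x^k)]-g(\hat{\mathbf x})\le(1-\sigma\mu_g/L_g)^k\,(g(\mathbf x^0)-g(\hat{\mathbf x}))$, and $\mathbf x^k\to\hat{\mathbf x}$ almost surely.

(3) If $\lambda(\mathbf x^0)=\lambda(\mathbf x^*)$, in particular if $r=0$, then $\hat{\mathbf x}=\mathbf x^*$. Otherwise, no sequence of equilibria that starts at $\mathbf x^0$ and leaves some player unmoved at each step converges to $\mathbf x^*$.

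*Proof.* (1) For $\mathbf x\in X^*$ and $\mathbf z\in X_{T,j}(\mathbf x)$, we have $\langle F(\mathbf z)-F(\mathbf x),\mathbf z-\mathbf x\rangle=0$. Lemma 2 gives $F_i(\mathbf z)=F_j(\mathbf z)=0$ for every player $i\notin T$. Thus $X_{T,j}(\mathbf x)$ is exactly the set of equilibria that agree with $\mathbf x$ outside $T$. It is nonempty, closed and convex.

(2) The convention is preserved, by Theorem 2(2). Condition on $\mathbf x=\mathbf x^k$, and put $\alpha=\mu_g/L_g\le1$ and $\mathbf d=\alpha(\hat{\mathbf x}-\mathbf x)$. For each piece $\mathbf d^\ell$ from Lemma 1, fix a set $S_\ell$ of exactly $m+1$ players containing all those it moves. Let $\mathbf d'$ be the sum of the pieces with $S_\ell\subseteq T_k$. By Lemma 1 and (5), $\mathbf x+\mathbf d'$ is feasible for the step. Each piece is included with probability $\sigma$, so
$$\mathbb E[\mathbf d']=\sigma\mathbf d,\qquad \mathbb E\|\mathbf d'\|^2\le\mathbb E\langle\mathbf d',\mathbf d\rangle=\sigma\|\mathbf d\|^2 .$$
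Smoothness, the definition of the step, and strong convexity give
$$\begin{aligned}\mathbb E[g(\mathbf x^{k+1})]&\le g(\mathbf x)+\sigma\alpha\Big(\langle\nabla g(\mathbf x),\hat{\mathbf x}-\mathbf x\rangle+\tfrac{\mu_g}2\|\hat{\mathbf x}-\mathbf x\|^2\Big)\\&\le g(\mathbf x)-\sigma\alpha\,(g(\mathbf x)-g(\hat{\mathbf x})).\end{aligned}$$
This proves the rate. Since $g(\mathbf x^k)-g(\hat{\mathbf x})\ge\frac{\mu_g}2\|\mathbf x^k-\hat{\mathbf x}\|^2$, we obtain $\mathbb E\sum_k\|\mathbf x^k-\hat{\mathbf x}\|^2<\infty$, and hence almost sure convergence.

(3) The first claim is immediate. The second follows from Theorem 2(2) and the continuity of $\lambda$. $\blacksquare$

## IV. Examples

*Electric vehicle charging.* In the application of [1], $x_i$ is a charging plan over $m$ periods and the price depends on $\bar x$. Take any costs and tariff satisfying Assumptions 1 and 2, with $N\ge m+2$, and suppose that one vehicle has a unique equilibrium plan. Then $r=0$. By Theorem 4, an equilibrium is optimal as soon as no $m+1$ vehicles can lower $g$ by moving to another equilibrium, however large the fleet is.

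*Both coalition sizes occur.* Let $N\ge m+1$, and let $u_1,\dots,u_{m+1}$ span $\mathbb R^m$ and sum to zero. In (6), take $\kappa_i=\operatorname{dist}^2(\cdot,\mathbb Ru_i)$ for $1\le i\le m+1$, and $\kappa_i=\|\cdot\|^2$ for the other $i\in\mathcal N_0$. Then $X^*$ is a line along which exactly $m+1$ players move. For $\Phi=\sum_{i=1}^N\|x_i\|^2-\|x_0\|^2/N$, we get $X^*=\{x_1=\dots=x_N\}$. Here $r=m$ and every move is unanimous.

*Monotonicity is needed.* Let $m=1$ and $2<n<N$. Take $f_i=(x_i+x_0/n)^2$ for $i\le n$ and $f_i=x_i^2$ for $i>n$. Each cost is strongly convex in the player's own strategy. The NE set is the line of profiles $(t,\dots,t,0,\dots,0)$, along which exactly $n$ players move.

*Interiority is needed in Proposition 2.* Let $m=1$, $N=3$ and
$$F(\mathbf x)=(x_1-x_2-x_3,\ x_2-x_1-x_3,\ x_1+x_2),$$
with the single constraint $x_3\ge0$. This map is monotone and has the form (1). The equilibria with $x_3=0$ are $(t,t,0)$, $t\ge0$. Their mix contains $(0,2,0)$, which is not an equilibrium.

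*The threshold in Theorem 2 is exact.* The construction is given in the Appendix.

**Proposition 3.** Whenever $2\le N\le m+1$, there is a game satisfying Assumption 1, with Lipschitz continuous $F$, whose NE set is not of the form (5) for any convex sets $C_i$ and affine maps $\lambda_i$.

## V. Conclusion

With at least $m+2$ players, the equilibria of a monotone aggregative game split into classes indexed by a convention of dimension at most $m$. Within a class, equilibria are interchangeable subject to a constraint on the aggregate, and coalitions of $m+1$ players can find the best one. Changing the class takes all players. Three questions remain open: which maps $\lambda_i$ occur for $m\ge2$, what replaces (5) under strategy constraints, and how Algorithm 1 behaves with inexact steps and tracked averages.

## Appendix

*Proof of Proposition 2.* Assume $Y\ne\emptyset$. On $Y$, interiority forces $p=F_j(\mathbf x)$. Put $n_0=F_j$ and $n_i=F_j-F_i$ for $i\in\mathcal N$. Then $n_i(\mathbf x)\in N_{\Omega_i}(x_i)$ for all $\mathbf x\in Y$ and $i\in\mathcal N_0$. For $\mathbf x,\mathbf x'\in Y$,
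$$\sum_{i\in\mathcal N_0}\big(\langle n_i(\mathbf x),x_i'-x_i\rangle+\langle n_i(\mathbf x'),x_i-x_i'\rangle\big)=\langle F(\mathbf x')-F(\mathbf x),\mathbf x'-\mathbf x\rangle\ge0 .$$
Every inner product on the left is nonpositive. Hence all of them vanish, and so does the right side.

Let $\mathbf x^t=(1-t)\mathbf x+t\mathbf x'$ and $F^t=(1-t)F(\mathbf x)+tF(\mathbf x')$ for $t\in[0,1]$. For every $\mathbf z$, it follows that
$$\langle F^t-F(\mathbf z),\mathbf x^t-\mathbf z\rangle=(1-t)\langle F(\mathbf x)-F(\mathbf z),\mathbf x-\mathbf z\rangle+t\langle F(\mathbf x')-F(\mathbf z),\mathbf x'-\mathbf z\rangle\ge0 .$$
Letting $\mathbf z\to\mathbf x^t$ from every direction gives $F(\mathbf x^t)=F^t$. Both $n_i(\mathbf x)$ and $n_i(\mathbf x')$ are normal to $\Omega_i$ at every point of $[x_i,x_i']$. Thus $Y$ is convex and the $n_i$ are affine on $Y$. Their values there are orthogonal to the direction space $U_i$ of $\pi_iY$.

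On $Y$, the map $n_i$ depends only on $x_i$. This follows from Lemma 2 for $i\in\mathcal N\setminus\{j\}$ and from (1) for $i=0$, while $n_j=0$. Hence $n_i(\mathbf x)=A_i(x_i)$ on $Y$, where $A_i$ is affine and its linear part maps $U_i$ into $U_i^\perp$. We can therefore extend $A_i$ to $\mathbb R^m$ with a skew-symmetric linear part. Define
$$\tilde F_i(\mathbf z)=F_i(\mathbf z)+A_i(z_i)-A_0(z_0),\qquad i\in\mathcal N .$$
This map is continuous, has the form (1), and vanishes on $Y$. It is monotone, because the added terms contribute $\sum_{i\in\mathcal N_0}\langle A_i(z_i)-A_i(z_i'),z_i-z_i'\rangle=0$.

The proof of Proposition 1 uses only these properties, so $\tilde F=0$ on $\operatorname{mix}(Y)$. For $\mathbf z\in\operatorname{mix}(Y)$, take $p=A_0(z_0)\in N_{\Omega_0}(z_0)$. Then $p-F_i(\mathbf z)=A_i(z_i)\in N_{\Omega_i}(z_i)$, so $\mathbf z\in Y$. $\blacksquare$

*Proof of Proposition 3.* Extra coordinates can be pinned to zero by private quadratic costs, so we may assume $m=N-1$. Below, $C$ denotes constants that depend only on $N$.

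First we construct a potential whose minimizers lie in a plane. Let $e_1,\dots,e_m$ be the standard basis, let $e=\sum_{l=2}^me_l$, and put
$$u_0=e_1,\quad u_1=e_1-e,\quad u_2=e_1+e,\quad u_j=e_{j-1}\ (j\ge3).$$
Define $a=e_1^Tx_1$, $b=e_1^Tx_2$ and $\omega=\sum_{j\ge3}e_1^Tx_j$. For $j\ge3$, write $x_j=t_ju_j+w_j$ with $w_j\perp u_j$. The quadratic form $D(\mathbf x)=\sum_{i\in\mathcal N_0}\operatorname{dist}^2(x_i,\mathbb Ru_i)$ vanishes exactly on the plane
$$E=\{\mathbf x:\ x_1=au_1,\ x_2=bu_2,\ x_j=(a-b)u_j\ (j\ge3)\}.$$

Let $\zeta(w)=\|w\|^2/(1+\|w\|^2)$ and
$$\kappa(t,w)=(2-2\cos t)\,\zeta(w)+M_1\big(\|w\|^2+(|t|-1)_+^2\big).$$
We write $\dot{\mathbf x}$ for a direction and $\dot a,\dot t_j,\dots$ for its components. The first term of $\kappa$ has a bounded Hessian, $\|\nabla\zeta\|\le2\sqrt\zeta$, and $2\cos t\ge1$ for $|t|\le1$. So the Hessian form of $\kappa$ is at least
$$\tfrac12\zeta(w)\dot t^2+(2M_1-C)\|\dot w\|^2\ \ \text{if }|t|<1,\qquad (2M_1-C)(\dot t^2+\|\dot w\|^2)\ \ \text{if }|t|>1.$$
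Fix $M_1$ so large that both are at least $\frac12\zeta(w)\dot t^2$. Then $\Phi=D+\sum_{j\ge3}\kappa(t_j,w_j)$ is nonnegative and convex, has the form (6), and has a Lipschitz gradient.

The linear functions $\omega$ and $a-b-t_j$ vanish on $E$, so their squares are at most $CD$. Also, $\min\{1,\omega^2\}\le C\sum_{j\ge3}\zeta(w_j)$ and $\zeta\le1$. Hence the Hessian form $Q_\Phi$ satisfies, almost everywhere,
$$\varepsilon^2\le C\,Q_\Phi,\qquad\text{where }\varepsilon=|\dot\omega|+\min\{1,|\omega|\}\,|\dot a-\dot b|.\tag{8}$$

Next we add terms that create a curved boundary. Let $\tau(y)=(1-|y-2|)_+$ and $\varphi(y)=\int_0^y\tau^2$, and let $H$ satisfy $H'=\varphi/2$. Note that $\tau^4\le3\varphi$. Put
$$y_1=a_+^2+(b+\omega)_+^2,\qquad y_2=(a+\omega)_+^2+b_+^2 .$$
Since $a+b+\omega=-e_1^Tx_0$, each $y_i$ is a function of $(x_i,x_0)$. Adding $H(y_i)$ to the cost of player $i=1,2$ adds to the pseudo-gradient the map
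$$G=(a_+\varphi(y_1)e_1,\ b_+\varphi(y_2)e_1,\ 0,\dots,0).$$
It is Lipschitz, because $\varphi$ is bounded and $\varphi'$ is bounded with compact support.

Write $\tau_i=\tau(y_i)$, $\alpha=a_+\dot a$ and $\beta=b_+\dot b$. Almost everywhere, the quadratic form of the Jacobian of $G$ is
$$Q_G=P+2R+2\big(\tau_1^2\alpha(b+\omega)_++\tau_2^2\beta(a+\omega)_+\big)\dot\omega,$$
where
$$\begin{aligned}P&=\varphi(y_1)1_{a>0}\,\dot a^2+\varphi(y_2)1_{b>0}\,\dot b^2,\\ R&=\tau_1^2\alpha\big(\alpha+(b+\omega)_+\dot b\big)+\tau_2^2\beta\big(\beta+(a+\omega)_+\dot a\big).\end{aligned}$$
As $\tau_i\ne0$ implies $y_i<3$, the bound $\tau^4\le3\varphi$ gives $\tau_1^2|\alpha|+\tau_2^2|\beta|\le C\sqrt P$. For the same reason, the last term of $Q_G$ is at least $-C\sqrt P\,\varepsilon$.

We claim that $R\ge-C\sqrt P\,\varepsilon-C\varepsilon^2$. The form $R$ in $(\dot a,\dot b)$ has bounded nonnegative coefficients, so the claim holds if $\dot a\dot b\ge0$. Otherwise $|\dot a|,|\dot b|\le|\dot a-\dot b|$, which settles the case $|\omega|\ge1$.

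In the remaining case we have $\dot a\dot b<0$ and $|\omega|<1$, and we may assume $(\tau_1,\tau_2)\neq0$. Then $a_+,b_+\le3$, and so $|\tau_1-\tau_2|\le|y_1-y_2|\le C|\omega|$. Replacing $(b+\omega)_+$ by $b_+$ and $(a+\omega)_+$ by $a_+$ changes $R$ by at most $C\sqrt P\,\varepsilon$, and turns it into
$$(\tau_1^2\alpha+\tau_2^2\beta)(\alpha+\beta)=(\tau_1\alpha+\tau_2\beta)^2+(\tau_1-\tau_2)^2\alpha\beta\ge-C\varepsilon^2 .$$
This proves the claim. Completing the square in $\sqrt P$ now gives $Q_G\ge-C\varepsilon^2$.

Finally we identify the equilibria. By (8), for large $M$ the Lipschitz map $M\nabla\Phi+G$ has a nonnegative Jacobian form almost everywhere. By mollification it is monotone, and it vanishes at $0$. Take the game with $F=(M+1)\nabla\Phi+G$. If $F(\mathbf x)=0$, then
$$0=\langle F(\mathbf x),\mathbf x\rangle\ge\langle\nabla\Phi(\mathbf x),\mathbf x\rangle\ge\Phi(\mathbf x)\ge0 .$$
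So $F(\mathbf x)=0$ exactly when $\Phi(\mathbf x)=0$ and $G(\mathbf x)=0$. That is,
$$X^*=\{\mathbf x\in E:\ a_+^2+b_+^2\le1,\ |a-b|\le1\},$$
where the last inequality is absent if $N=2$. This planar set has a quarter circle in its boundary.

On $E$, each block $x_i$ ranges over a line, so a condition $x_i\in C_i$ confines one linear function to an interval. Any set of the form (5) therefore meets $E$ in a set described by finitely many linear equalities and inequalities. Hence $X^*$ is not of that form. $\blacksquare$
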